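# Goal-Oriented Remote Inference beyond Stop-and-Wait: How Feedback Delay Limits the Use of Delay Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study remote inference over a first-in first-out link whose bounded transmission times are modulated by a finite Markov chain. The chain changes state on a time scale of $M$ slots, acknowledgments (ACKs) return after a constant delay of $d$ slots, and any number of packets may be in flight. The inference error may be non-monotone in the Age of Information (AoI), but is assumed to grow like $\delta^p$, $p\ge1$, at large ages $\delta$. As $d,M\to\infty$, we characterize the minimum time-average error over all causal, signal-agnostic policies, up to a vanishing additive term. For $d\ll M$, the minimum is given by an index that adds an explicit overload charge to the best feedback-free error of each channel state. It is a staircase in $\log d/\log M$, with steps possible only at $d=M^{k/(k+p)}$, $k=1,2,\dots$. Delay memory can therefore become useless long before the feedback is outdated. For the average AoI on a two-state link with a deterministic transmission time in each state, feedback has no asymptotic value once $d\gg\sqrt M$. Plain ACKs, without channel state reports, attain all of these limits.

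**Index Terms**—Goal-Oriented Communications, Remote Inference, Age of Information, Delay with Memory, Delayed Feedback, Pipelining.

## I. Introduction

Satellite and disruption tolerant networks pose two difficulties for applications that run on remote data. The speed of a connection changes with its route and load, and the transmitter learns of each change late. Because conditions persist, adapting to the last observed condition is attractive. It is natural to expect this to work whenever the feedback delay is short compared with the memory of the channel. This paper shows that the correct comparison can be very different.

The AoI [3] is the time elapsed since the receiver's current packet was generated. Shisher and Sun [4] showed that the error of a remote predictor is a possibly non-monotone function of the AoI. They introduced the selection-from-buffer model, in which stale samples may be sent on purpose. Age-optimal sampling was solved for Markovian delay in [5] and for IID two-way delay in [6].

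The work closest to ours is that of Ari, Shisher, Uysal, and Sun [1], extended in [2]. They combined a bounded, non-monotone error with Markovian two-way delay and derived an exactly optimal index-based threshold policy. Their transmitter waits for each ACK before sending again, their channel changes state only at ACKs, and each ACK reports the state. Waiting is costly when the feedback is slow. A transmitter that does not wait, however, may overload the link before it learns that the link has slowed down.

Sending ahead of the ACK has been studied for IID delays. Wang [7] gave near-optimal schedulers for queues in both directions, and Liyanaarachchi and Ulukus [8] analyzed early sampling when ACKs are faster than data. Markov-modulated servers with packet blocking were analyzed in [9]. In congestion control, Goyal, Alizadeh, and Anderson [10] derived optimal rate control for a Markovian capacity that changes once per round trip, with queueing delay and utilization as objectives. To our knowledge, the optimal freshness under both delay memory and long feedback delay has not been determined.

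We address this problem for a first-in first-out (FIFO) link with bounded transmission times and a constant feedback delay $d$. The channel state evolves in real time with memory $M$, and the error grows like $\delta^p$, $p\ge1$. Unlike those of [1], our results are asymptotic, with $d,M\to\infty$. The contributions are as follows.

- For $d\ll M$, we find the optimal error and an index-based policy that attains it (Theorem 1). The policy uses only ACK times. The converse holds even if the entire channel history is fed back with delay $d$.
- Once $d\gg M^{k/(k+p)}$, the transmitter must respect the capacity of every state within $k$ transitions of the current one (Corollary 1). This happens although the delayed state equals the current state with probability tending to one.
- We find the limit when $d$ is comparable to $M$ or larger (Theorem 2). All limits are explicit for non-decreasing errors and deterministic per-state transmission times (Proposition 1).

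Our converse uses the fact that decisions within one feedback delay are open-loop, together with Jensen's inequality. This device comes from inventory control with long lead times [11], [12].

## II. System Model and Problem Formulation

Time is slotted. As in [1], [4], the transmitter stores the $B$ most recent samples of a source $X_t$. It submits at most one packet per slot. Packet $i$ is submitted in slot $S_i$ and carries $X_{S_i-b_i}$, where $b_i\in\{0,\dots,B-1\}$. It is *fresh* if $b_i=0$.

The receiver feeds the last delivered packet and its age to a predictor, whose expected loss at age $\delta$ is $h(\delta)\ge0$. We assume that

$$\lim_{\delta\to\infty}h(\delta)/\delta^p=1\quad\text{for some }p\ge1. \tag{1}$$

Any other positive limit reduces to this one by scaling. Monotonicity is not required. The average AoI and the mean-squared error of a random walk both have $p=1$.

The channel state $c(t)$ is a stationary Markov chain on a finite set, with transition matrix $I+Q/M$. Here $Q$ is an irreducible generator with stationary distribution $\pi$. Each state $c$ has a transmission time distribution $G_c$ on $\{1,\dots,L\}$ with mean $m_c>1$. Different states have different distributions.

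Let $T(t,c)\sim G_c$ be independent of each other and of the chain. Packets are served in FIFO order, without loss or preemption. The service start, transmission time, and delivery time of packet $i$ are

$$Z_i=\max\{S_i,D_{i-1}\},\qquad T_i=T(Z_i,c(Z_i)),\qquad D_i=Z_i+T_i .$$

Its ACK reaches the transmitter in slot $D_i+d$. With $S_0=-1$ and $b_0=D_0=0$, the AoI is

$$\Delta(t)=t-S_i+b_i,\qquad D_i\le t<D_{i+1}. \tag{2}$$

Policies may randomize, but they do not observe the sample values. We consider two kinds of feedback.

- With *plain ACKs*, the decision in slot $t$ depends on the ACK times up to $t$.
- With *full feedback*, it is $\mathcal F_{t-d}$-measurable. Here $\mathcal F_t$ is generated by the policy's randomness and all $c(s)$ and $T(s,\cdot)$ with $s\le t$.

The second class contains the first. The problem is

$$h_{opt}=\inf_{\text{policies}}\ \limsup_{\tau\to\infty}\frac1\tau\,\mathbb E\Big[\sum_{t=0}^{\tau-1}h(\Delta(t))\Big]. \tag{3}$$

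Every result below holds for both classes. All parameters other than $d$ and $M$ are fixed, and $a\ll b$ means $a/b\to0$.

Under stop-and-wait, deliveries are more than $d$ slots apart, so the error is at least $(1-o(1))d^p/(p+1)$. In contrast, $h_{opt}$ is bounded, since one fresh packet every $L$ slots keeps the age at most $2L$.

## III. Asymptotically Optimal Scheduling Policy

We solve (3) in two steps. We first describe what is achievable without feedback in a fixed state, and then price the risk of a change of state.

A *word* $w$ is a finite sequence of symbols, each of which is either "idle" or a buffer position. Its rate $\lambda(w)$ is the fraction of non-idle symbols. A *pattern* is a word of positive rate repeated periodically from slot 0. *Link $c$* is the link frozen in state $c$.

If $\lambda(w)m_c<1$, let $J_c(w)$ be the time-average error of pattern $w$ on link $c$. Otherwise, let $J_c(w)=\infty$. For a probability vector $\nu$ and $\lambda>0$, define

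$$V_\nu(\lambda)=\inf\Big\{\sum_{c:\,\nu(c)>0}\nu(c)J_c(w):\ \lambda(w)<\lambda\Big\}, \tag{4}$$

and write $V_c$ when $\nu(c)=1$. These functions do not depend on $d$, $M$, or $Q$.

Let $\operatorname{dist}(c,c')$ be the least number of transitions that lead from $c$ to $c'$. For $c'\ne c$ and $j=\operatorname{dist}(c,c')$, put

$$\omega_{cc'}=\frac{(Q^j)_{cc'}}{(p+1)\cdots(p+j)}\cdot\frac{d^{\,p+j}}{M^j},\qquad \varphi(r)=r\,(r-1)_+^p .$$

The entry $(Q^j)_{cc'}>0$ is the sum, over shortest paths, of the products of their transition rates. The index function is

$$\Gamma_c(\lambda)=V_c(\lambda)+\sum_{c'\neq c}\omega_{cc'}\,\varphi(\lambda m_{c'}). \tag{5}$$

Our policy is specified by one pattern $w_c$ per state and an integer $x\ge L$. The transmitter recovers the times $T_i$ from the ACK times. Its estimate $\hat c(t)$ is a state whose $G_c$ is closest in total variation to the empirical distribution of the last $\lceil\sqrt d\,\rceil$ acknowledged transmission times. In slot $t$, it acts as follows.

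1. If $\hat c=c$ throughout $[t-Ld,t]$ and fewer than $2d$ packets are unacknowledged, it executes the current symbol of $w_c$.
2. Otherwise it *falls back*. It submits a fresh packet if the previous $x-1$ slots had no submission, and it stays idle if they had one.

**Theorem 1.** *Assume (1). If $d\to\infty$ and $d/M\to0$, then*

$$h_{opt}=\sum_c\pi_c\min_{\lambda>0}\Gamma_c(\lambda)+o(1). \tag{6}$$

*The policy above attains (6) for suitable $x$ and $(w_c)$, which may depend on $(d,M)$.*

*Proof sketch.* Suppose that the chain moves from $c$ to $c'$ while the transmitter sends at rate $\lambda$, and that $r=\lambda m_{c'}>1$. If the overload lasts $u$ slots, building and draining the backlog costs about $\varphi(r)u^{p+1}/(p+1)$. Averaging over the ways to reach $c'$ within one feedback delay gives the second term of (5). The slots far from any transition give the first term. Both terms are convex in the rate, so varying the rate does not help. Appendices A and B contain the proof. ∎

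Theorem 1 reduces a partially observed control problem to one convex minimization in $\lambda$ per state. The pattern $w_c$ is nearly optimal in (4) at a rate close to the minimizer of $\Gamma_c$. Buffer selection and the non-monotone part of $h$ enter only through $V_c$. Delay memory and feedback delay enter only through $\omega_{cc'}$.

Define $m_c^{(k)}=\max\{m_{c'}:\operatorname{dist}(c,c')\le k\}$, where $c'=c$ is included.

**Corollary 1.** *Assume (1), and let $k\ge0$ be an integer. If $M^{k/(k+p)}\ll d\ll M^{(k+1)/(k+1+p)}$, then*

$$h_{opt}\to\sum_c\pi_c\,V_c\big(1/m_c^{(k)}\big). \tag{7}$$

*Proof.* Here $\omega_{cc'}\to\infty$ if $\operatorname{dist}(c,c')\le k$, and $\omega_{cc'}\to0$ otherwise. Apply (6) in the form (13) below. ∎

A slow state that is $k$ transitions away is reached within one feedback delay with probability of order $(d/M)^k$. Overloading it raises the error to order $d^p$. The product of these two quantities decides whether the transmitter may ignore that state.

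When $d$ is comparable to $M$, the transmitter is also uncertain about the current state.

**Theorem 2.** *Assume (1). Let $M\to\infty$ and $d/M\to\theta\in(0,\infty]$. Let $\nu_c$ be row $c$ of $e^{\theta Q}$, with $\nu_c=\pi$ if $\theta=\infty$. Then*

$$h_{opt}\to\sum_c\pi_c\,V_{\nu_c}(1). \tag{8}$$

*Proof.* See Appendix C. ∎

The error need not grow forever. Both theorems remain true, with the same right-hand sides, for the saturated error $h(\min\{\delta,\Lambda\})$ whenever $\Lambda\ge Ld$ (Appendix C). They do not cover an error that is bounded independently of $d$.

In the following special case, (4) has a closed form. For integers $z\ge0$, let $F_c(z)=\sum_{j=0}^{z-1}\mathbb E[h(T+j)]$ with $T\sim G_c$, and interpolate linearly between integers.

**Proposition 1.** *Let $h$ be non-decreasing. If $z$ is at least the largest possible transmission time of every state with $\nu(c)>0$, then*

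$$V_\nu(1/z)=\sum_c\nu(c)F_c(z)/z. \tag{9}$$

*Proof.* See Appendix D. ∎

Suppose that $h$ is non-decreasing and every $G_c$ is deterministic. Then (9) makes (6)–(8) explicit. Let $m_{\max}$ be the largest transmission time, and let $k^*$ be the largest distance from any state to the slowest state. For $d\gg M^{k^*/(k^*+p)}$, both theorems give the limit $\sum_c\pi_cF_c(m_{\max})/m_{\max}$. This is the error of sending a fresh packet every $m_{\max}$ slots with no feedback at all. For two states and $p=1$, the threshold is $\sqrt M$.

## IV. Numerical Example

Let $h(\delta)=\delta$. Consider three states with deterministic transmission times $2$, $8$, and $32$, and with $Q_{12}=Q_{23}=1$, $Q_{21}=Q_{32}=9$, and $Q_{13}=Q_{31}=0$. Then $\pi=(81,9,1)/91$.

By (9), $V_c(1/z)=m_c+(z-1)/2$ for integers $z\ge m_c$, and $V_c$ is linear in $\lambda$ between these points. The table lists the limits computed from (6) and (8).

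| Feedback delay | Mean packet spacing in states 1, 2, 3 | Limit of $h_{opt}$ |
|---|---|---|
| $1\ll d\ll M^{1/2}$ | 2, 8, 32 | 3.88 |
| $d/M^{1/2}\to1$ | 4.57, 12, 32 | 6.05 |
| $M^{1/2}\ll d\ll M^{2/3}$ | 8, 32, 32 | 7.74 |
| $d/M^{2/3}\to1$ | 8.26, 32, 32 | 9.52 |
| $d\gg M^{2/3}$ | 32, 32, 32 | 18.42 |

In the first row, exploiting the delay memory lowers the age by a factor of about 4.7 relative to the feedback-free value 18.42. At $d=M^{0.7}$, this gain has disappeared in the limit, although the state almost never changes during one feedback delay. Stop-and-wait gives an age of at least $d/2$ in every row.

## V. Conclusion

We characterized the optimal remote inference error over a Markov-modulated FIFO link with bounded transmission times, for errors of growth $\delta^p$, $p\ge1$, in the limit of long feedback delay and long memory. The risk of overload limits the use of delay memory at feedback delays that are fractional powers of the memory length. Exact optimal policies at finite $d$, and links that discard queued packets, are not treated here.

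## Appendix A: Scheduling without Feedback

The *cost* of a set of slots is the expected sum of $h(\Delta(t))$ over it. Constants $C$ may change from line to line. We use the Azuma–Hoeffding inequality: a sum of $n$ martingale differences bounded by $L$ exceeds $z>0$ with probability at most $e^{-z^2/(2nL^2)}$.

We need three quantities.

- The *workload* is $W(t)=(D_i-t)_+$, where $i$ is the last packet submitted before slot $t$.
- $N(t)$ is the number of packets with $S_i<t<D_i$.
- The age of the current busy period is $\ell(t)=t-\max\{s\le t:W(s)=0\}$.

Since at most one packet is submitted per slot,

$$W(t)\le LN(t),\qquad N(t)\le\min\{\Delta(t),\ell(t)\}. \tag{10}$$

The *excess* of $[s,t)$ is the total transmission time of the packets submitted in it, minus $t-s$. The workload obeys Lindley's recursion $W(t+1)=(W(t)+\text{excess of }[t,t+1))_+$. Hence $W(t)$ is at least the excess of every $[s,t)$. It equals $W(s)$ plus that excess if $W>0$ on $(s,t]$.

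For integers $a\ge0$, the FIFO order gives

$$W(s)>a\ \Longrightarrow\ \Delta(s+a)>a. \tag{11}$$

If every $g$ consecutive slots contain a submission, it also gives

$$\Delta(s+a)>a+g+B\ \Longrightarrow\ W(s)>a. \tag{12}$$

We turn these implications into comparisons of $p$-th powers by summing over $a$ with weights $(a+1)^p-a^p$.

A *configuration* specifies the receiver's packet and the undelivered packets, including their delivery times. Submission slots must be distinct and transmission times at most $L$, so $W\le L\Delta$.

**Lemma 1.** *Let $w$ be a pattern with $\lambda(w)m_c<1$, and let $\psi$ have polynomial growth. There are a periodic sequence $\bar\psi$ and a constant $C$ with the following property. If $w$ runs on link $c$ from any configuration at slot $s$ with $\Delta(s)\le A$, then*

$$|\mathbb E\psi(\Delta(s+t))-\bar\psi(s+t)|\le Ce^{-t/C}\quad\text{for all }t\ge CA.$$

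In particular, $J_c(w)$ exists and is the mean of $\bar h$.

*Proof.* There are finitely many phases, so we may take $s=0$. Let $n_0$ be the period. Run two copies from configurations of age at most $A$, with the same transmission times for new packets. Put $t'=\lfloor t/(2L)\rfloor$.

If the workloads differ at $t'$, the larger one has stayed positive, so the excess of $[0,t')$ exceeds $-LA$. That excess has mean at most $-(1-\lambda(w)m_c)t'+C$. The event therefore has probability at most $Ce^{-t/C}$ for $t\ge CA$.

If the workloads agree at $t'$, the next packet is delivered simultaneously in both copies, by slot $L(A+t'+n_0+1)\le t$. The ages agree from then on.

Since $\Delta(t)\le A+t+B$, the two expectations differ by at most $Ce^{-t/C}$. Comparing a copy with its own shift by one period shows exponential convergence along each residue class modulo $n_0$. The limits define $\bar\psi$. ∎

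For a word $w$, let $U_c(w)$ be the infimum, over initial configurations, of the cost of executing $w$ once on link $c$. An inherited backlog can lower the cost when $h$ is not monotone. The next lemma shows that patterns can match any such gain.

**Lemma 2.** *Let $w_n$ be words whose lengths $n$ tend to infinity. Suppose that $\lambda(w_n)\le\lambda+o(1)$ and $\sum_c\nu(c)U_c(w_n)\le(\beta+o(1))n$, with $\beta<\infty$. Then $V_\nu(\lambda')\le\beta$ for every $\lambda'>\lambda$.*

*Proof.* Consider only states with $\nu(c)>0$. For each, fix a run of $w_n$ with cost at most $U_c(w_n)+1$. Fix a small $\varepsilon>0$. Constants may depend on $\varepsilon$ but not on $n$. By (1), a run of cost $O(n)$ satisfies $\sum_t\mathbb E\Delta(t)^p=O(n)$.

*Step 1: Bounded initial age.* Some slot $t_1\le\varepsilon n$ has $\mathbb E\Delta(t_1)=O(1)$ in all runs. Thus $\mathbb P(\Delta(t_1)\le A)\ge1-\varepsilon$ for a constant $A$. Each run then has a configuration at $t_1$, of age at most $A$, from which the remaining cost is at most $(U_c(w_n)+1)/(1-\varepsilon)$.

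Restarting there multiplies $\lambda$ and $\beta$ by at most $(1-\varepsilon)^{-2}$. Since $\varepsilon$ will tend to zero, we may assume that all runs start with age at most $A$.

Put $R=\lceil n^{0.9}\rceil$. Call a slot *light* if $\mathbb E\Delta^p\le Cn^{0.1}$ there in all runs. For suitable $C$, every $R$ consecutive slots contain a light one.

*Step 2: A common start.* Choose a light slot $t_2\in[R,2R)$, and let $q$ be the number of submissions in $[0,t_2)$. Call $c$ *rigid* if $G_c$ is deterministic and $|qm_c-t_2|\le n^{0.2}$. The $G_c$ are distinct, so for large $n$ at most one state is rigid.

If $c$ is rigid, let $y\le LA$ be its initial workload. Let $v$ consist of $y$ fresh submissions followed by $y(m_c-2)$ idle slots; note that $m_c\ge2$. From an empty queue, $v$ leaves workload exactly $y$ on link $c$. If no state is rigid, let $v$ be empty.

In the *standard configuration*, the queue is empty and the receiver holds a fresh packet submitted $2L$ slots earlier. On each link, define a second run, marked by primes. It starts from the standard configuration and executes $v$ and then $w_n$. The word $w_n$ starts at slot 0, and its packets have the same transmission times as in the original run. Both $W(0)$ and $W'(0)$ are at most a constant $A_1$, so $|W-W'|\le A_1$ at all later times.

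We claim that $\mathbb P(W(t_2)=W'(t_2))\to1$. For a rigid state, this holds by construction. For any other state, unequal workloads imply that the larger one has stayed positive. The excess of $[0,t_2)$ is then at most $W(t_2)+2A_1$ in absolute value. Since $t_2$ is light, this bound is at most $n^{0.2}$ with probability tending to one.

Such a small excess is impossible if $G_c$ is deterministic and not rigid, or if $qL<t_2-n^{0.2}$. In the remaining case, $G_c$ has positive variance and $q$ is of order $n^{0.9}$. The probability then tends to zero by the central limit theorem. This proves the claim.

At a light slot in $[3R,4R)$, the age is below $R$ with probability tending to one. A packet submitted after $t_2$ has then been delivered. Hence $\Delta'=\Delta$ on $[4R,n)$ with probability tending to one.

Moreover, each packet of $w_n$ is delivered at most $A_1$ slots later in the second run. So $\Delta'(t)\le\Delta(t-A_1)+C$ for $t\ge A_1$, and (1) gives

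$$h(\Delta'(t))\le(1+\varepsilon)h(\Delta(t-A_1))+C.$$

Apply this bound on $[A_1,4R)$ when the runs agree on $[4R,n)$, and on $[A_1,n)$ otherwise. The second run costs at most $1+\varepsilon$ times the original, plus $o(n)$.

*Step 3: Draining the queue.* Choose $t_3\in[n-R,n)$ that is light for the second runs. Let $w$ consist of $v$, the first $t_3$ symbols of $w_n$, and $R$ *groups*. Each group is one fresh submission followed by $2L-1$ idle slots. The word $w$ has length $(1+o(1))n$ and rate at most $\lambda+o(1)$.

Run $w$ once from the standard configuration. Every interval ending at $t_3$ has mean excess at most $\mathbb EW'(t_3)=O(n^{0.1})$. With probability at least $1-Cne^{-n^{0.2}/C}$, all these excesses, and hence $W'(t_3)$, are at most $n^{0.6}$.

Each group lowers the workload by at least $L$ or empties the queue. After a group that starts with an empty queue, the age stays at most $3L$. The groups therefore cost at most

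$$C\,\mathbb E\big[(W'(t_3)+1)\Delta'(t_3)^p\big]+CR=O(n^{0.7})+O(n^{0.9})=o(n).$$

*Step 4: Repetition.* A whole period of $w$ has mean excess at most $O(n^{0.1})-LR\le-R/2$. Thus $\lambda(w)m_c<1$.

Repeat $w$, and let $s$ be the first slot of the last group of some period. If $W(s)=0$, the next period starts from the standard configuration. Otherwise, the current busy period began $j\ge0$ periods earlier, and the interval from its beginning to $s$ has positive excess.

For $j=0$, this requires an excess above $n^{0.6}$ on an interval ending at $t_3$. For $j\ge1$, each candidate interval has mean excess at most $-jR/4$. Case $j$ therefore has probability at most $Cne^{-(j+1)n^{0.2}/C}$, and in that case the next period costs at most $C((j+1)n)^{p+1}$. These cases contribute $o(1)$ in total.

Hence $\sum_c\nu(c)J_c(w)\le(1+\varepsilon)\beta+o(1)$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

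**Lemma 3.** *(i) $V_c$ is finite, non-increasing, convex, and continuous on $(0,\infty)$, and is constant on $[1/m_c,\infty)$. (ii) Given $\nu$ and $\varepsilon>0$, every word $w$ of sufficiently large length $n$ satisfies*

$$\sum_c\nu(c)U_c(w)\ge n\big[V_\nu(\lambda(w)+\varepsilon)-\varepsilon\big].$$

*Proof.* Sparse patterns show that $V_\nu$ is finite. Monotonicity and constancy follow from the definition.

For convexity, take patterns $w_1,w_2$ of finite error with $\lambda(w_i)<\lambda_i$. Run $w_1$ for $\lfloor\alpha n\rfloor$ slots and $w_2$ for the rest of $n$ slots. By Lemma 1 with $\psi(\delta)=\delta^{p+1}$, the age $A$ at the switch has a bounded $(p+1)$-th moment. The next $CA$ slots cost $O(A^{p+1})$, so Lemma 1 bounds the total cost by $n[\alpha J_c(w_1)+(1-\alpha)J_c(w_2)]+O(1)$. Lemma 2 now gives convexity, and continuity follows.

If (ii) fails, take violating words with lengths tending to infinity and rates tending to some $\lambda$. Lemma 2 applies with $\beta=V_\nu(\lambda+\varepsilon/2)-\varepsilon$ and $\lambda'=\lambda+\varepsilon/2$, which is a contradiction. ∎

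## Appendix B: Proof of Theorem 1

It suffices to prove (6) along a subsequence of any given sequence of pairs $(d,M)$. Put $\gamma_j=d^p(d/M)^j$. Let $k\ge1$ be the least $j$ with $\liminf\gamma_j<\infty$, and pass to a subsequence on which $\gamma_k$ has a finite limit. If there is no such $j$, let $k=\infty$.

Then $\omega_{cc'}$ tends to $\infty$, to a finite $\omega^*_{cc'}$, or to $0$, according as $\operatorname{dist}(c,c')$ is below, equal to, or above $k$. By Lemma 3, $\Gamma_c$ has a minimizer in $[1/L,1/m_c]$. By compactness, the sum in (6) converges to

$$H^*=\sum_c\pi_c\min_{0<\lambda\le1/m_c^{(k-1)}}\Big[V_c(\lambda)+\sum_{c':\,\operatorname{dist}(c,c')=k}\omega^*_{cc'}\varphi(\lambda m_{c'})\Big]. \tag{13}$$

For $u,y\ge0$, define $f_r(u,y)=(r\min\{u,y\}-y)_+^p$. Comparison with an integral gives

$$\sum_{y\ge0}f_r(u,y)=\varphi(r)\frac{u^{p+1}}{p+1}+O(d^p),\qquad u\le d,\quad 0\le r\le L.$$

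Summing $j-1$ more times, with $j=\operatorname{dist}(c,c')\ge1$, we obtain

$$\frac{(Q^j)_{cc'}}{M^j}\sum_{0=t_1<\dots<t_j<d}\ \sum_{y\ge0}f_r(d-t_j,y)=\big(\varphi(r)+o(1)\big)\,\omega_{cc'}, \tag{14}$$

uniformly in $r\in[0,L]$. We say that the chain *jumps* at $t$ if $c(t)\ne c(t-1)$.

### Converse

Choose a full-feedback policy and a horizon $\tau\ge M$ over which its average cost is at most $h_{opt}+o(1)$. Define

$$\lambda_c=\frac1{\pi_c\tau}\sum_{t<\tau}\mathbb P\big(c(t)=c,\ \text{a packet is submitted in slot }t\big).$$

Call $t$ *$c$-calm* if the state is $c$ throughout $[t-2Ld,t)$. This event and all decisions in $[t,t+d)$ are $\mathcal F_{t-1}$-measurable. For $0\le i<d$, the event differs from $\{c(t+i)=c\}$ by probability $O(d/M)$. Hence, for $t$ uniform on $[2Ld,\tau-2Ld)$,

$$\mathbb P(\text{submission in slot }t+i\mid t\text{ is }c\text{-calm})=\lambda_c+o(1), \tag{15}$$

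uniformly in $i$. We bound the cost on two disjoint sets of slots.

*Step 1: Slots after a change of state.* A *shock* from $c$ to $c'$ occurs at $t$ if the following hold.

- The slot $t$ is $c$-calm.
- The chain follows a shortest path to $c'$, jumping at $t+t_1,\dots,t+t_j$, where $0=t_1<\dots<t_j<d$.
- It makes no other jump in the *window* $[t,t+2Ld)$.

Windows of different shocks are disjoint. Given any $c$-calm history $\mathcal F_{t-1}$, a shock to $c'$ with specified offsets has probability $(1+o(1))(Q^j)_{cc'}M^{-j}$, independently of that history.

Condition on $\mathcal F_{t-1}$ and on a chain path with this shock. Put $s_0=t+t_j$ and $u=d-t_j$. For $0\le y<Lu$, let $q_y$ be the number of packets submitted in $[s_0,s_0+\min\{u,y\})$. This number is fixed by the conditioning.

Let $\Sigma_y\le Ld$ be the sum of $T(Z_i,c')$ over these packets. The event $\{Z_i=s\}$ does not depend on $T(s,\cdot)$, so $\mathbb E\Sigma_y=m_{c'}q_y$.

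If all these packets start service within the window, then $W(s_0+y)\ge\Sigma_y-y$. Otherwise $W(s_0+y)\ge Ld$, because $s_0+y<t+Ld$. Jensen's inequality gives

$$\mathbb E\min\{W(s_0+y),Ld\}^p\ge(m_{c'}q_y-y)_+^p .$$

By (11), the expected sum of $\min\{\Delta,Ld\}^p$ over the window is at least $\sum_y(m_{c'}q_y-y)_+^p$.

Now average over $t$ and the $c$-calm histories. By (15) and Jensen's inequality again, the bound becomes $\sum_yf_r(u,y)$ for some $r=\lambda_cm_{c'}-o(1)$.

Fix $\varepsilon>0$. We have $h(\delta)\ge(1-\varepsilon)\delta^p-C$, and the windows occupy an expected fraction $O(d/M)$ of the slots. By (14), their contribution to the average cost is at least

$$(1-\varepsilon)\sum_c\pi_c\sum_{c'\ne c}\omega_{cc'}\big(\varphi(\lambda_cm_{c'})-o(1)\big)_+-o(1). \tag{16}$$

*Step 2: Slots far from a change of state.* Fix $n$ so that Lemma 3(ii) holds for every single state. Call $[t,t+n)$ *quiet* if $t$ is $c$-calm and the state remains $c$ in this block. Quiet blocks do not meet shock windows, and each slot lies in at most $n$ of them.

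For $d\ge n$, the word $w$ executed in the block is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$ and the chain path, a quiet block therefore costs at least $U_c(w)\ge n[V_c(\lambda(w)+\varepsilon)-\varepsilon]$. By (15) and the convexity of $V_c$, the slots in quiet blocks contribute at least

$$\sum_c\pi_cV_c(\lambda_c+2\varepsilon)-\varepsilon-o(1). \tag{17}$$

*Step 3: Combining the bounds.* Pass to a subsequence on which every $\lambda_c$ converges. Since $h_{opt}$ is bounded, (16) forces the limits to satisfy $\lambda_cm_{c'}\le1$ whenever $1\le\operatorname{dist}(c,c')<k$.

Add (16) and (17), take the limit, and let $\varepsilon\to0$. Moving $\lambda_c$ to the nearest point of $[1/L,1/m_c]$ does not increase the resulting bound, and makes $\lambda_c$ feasible in (13). Thus $\liminf h_{opt}\ge H^*$.

### Achievability

Fix $\varepsilon>0$. By (4) and (13), there are patterns $w_c$ and $\eta>0$ such that

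$$\lambda(w_c)m_{c'}\le1-3\eta\quad\text{whenever }\operatorname{dist}(c,c')<k, \tag{18}$$

$$\sum_c\pi_c\Big[J_c(w_c)+\sum_{c':\,\operatorname{dist}(c,c')=k}\omega^*_{cc'}\varphi(\lambda(w_c)m_{c'})\Big]\le H^*+\varepsilon. \tag{19}$$

Fix an integer $x\ge L/\eta$ and run the policy of Section III. Put $K=L+2+\lceil2L/\eta\rceil$, which does not depend on $x$. Bounds for a single slot are conditional on the entire chain path. We ignore the first $O(d)$ slots.

*Step 1: Basic properties.* Every $g$ consecutive slots contain a submission, where $g$ is $x$ plus the longest period.

A pattern submission leaves at most $2d$ undelivered packets. A fallback submission comes at least $L$ slots after the previous submission, so a delivery occurs in between. By induction, $N\le2d$. Then (10) and (12) give

$$W(t)\le2Ld,\qquad\Delta(t)\le2Ld+g+B. \tag{20}$$

A service starts in every $g+L$ consecutive slots. Hence $\hat c(t)$ uses only services started in $[t-d-\sigma,t-d)$, where $\sigma=O(\sqrt d)$. If this interval has no jump, its successive transmission times are IID. A union bound over the position of the sample shows that $\hat c(t)$ differs from the state of the interval with probability at most $C\sigma e^{-\sqrt d/C}$.

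Each argument below involves $O(d)$ slots. By (20), such estimation errors change the expectations below by $o(1)$, so we disregard them.

Suppose that $k<\infty$ and that $[t-(L+2)d,t]$ has at most $k$ jumps. Among any $k+1$ disjoint estimation intervals within it, one has no jump. Applying this at both ends of $[t-Ld,t]$ gives the following property.

**(P)** If $w_c$ is executed in slot $t$, then the chain was in state $c$ within $o(d)$ slots of $t-d$, and also within $o(d)$ slots of $t-(L+1)d$.

Finally, different patterns are never executed within $Ld$ slots of each other. An interval of length at most $Kd$ therefore splits into at most $K+1$ pieces, each involving at most one pattern.

*Step 2: Fewer than $k$ jumps.* Suppose that $[s-Kd,s)$ has fewer than $k$ jumps. Put $\ell_0=(K-L-2)d$. We claim that

$$\mathbb P(\ell(s)\ge j)\le Ce^{-j/C}\quad(j\le\ell_0),\qquad\mathbb EW(s)^p\le C. \tag{21}$$

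For $j\le\ell_0$, consider the packets that are submitted and start service in $[s-j,s)$. If one of them is submitted under $w_c$ and served in state $c'$, then $\operatorname{dist}(c,c')<k$. This follows from (P), and is trivial for $k=\infty$. There are at most $j/x+1$ fallback submissions. By (18), the means $m_{c(Z_i)}$ of all these packets sum to at most $(1-2\eta)j+C$.

The variables

$$\xi_t=\mathbf 1\{\text{a service starts at }t\}\,\big(T(t,c(t))-m_{c(t)}\big)$$

are bounded martingale differences. If $\ell(s)=j\le\ell_0$, the packets just considered keep the server busy throughout $[s-j,s)$. Thus $\sum_{t\in[s-j,s)}\xi_t\ge2\eta j-C$.

If $\ell(s)>\ell_0$, the services started in $[s-\ell_0,s)$ total at least $\ell_0-L$, and at most $2d$ of them belong to earlier submissions. Thus

$$\sum_{t\in[s-\ell_0,s)}\xi_t\ge2\eta\ell_0-2Ld-C\ge\eta\ell_0-C.$$

The Azuma–Hoeffding inequality gives the first part of (21). The second follows from $W(s)\le L\min\{\ell(s),2d\}$.

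*Step 3: Settled slots.* Choose $K'$ so that Lemma 1 applies to each $w_c$ after $K'd$ slots, from any age allowed by (20). Call $s$ *settled* if $[s-(K'+K+1)d,s]$ has no jump, and let $c$ be the state in this interval.

At most $d+N(t-d)$ packets are unacknowledged in slot $t$. By (21), this number is below $2d$ throughout $[s-K'd,s]$, except with probability $O(de^{-d/C})$. Outside that event, the policy executes $w_c$ throughout the interval. By Lemma 1 and (20), settled slots contribute at most $\sum_c\pi_cJ_c(w_c)+o(1)$ to the average cost.

*Step 4: Unsettled slots.* These have frequency $O(d/M)$, and $h(\delta)\le(1+\varepsilon)(\delta-g-B)_+^p+C$. Let $\mathcal A$ be the set of slots $s$ for which $[s,s+2Ld)$ contains an unsettled slot. By (12) and (20), unsettled slots contribute at most $o(1)$ plus $1+\varepsilon$ times the time average of $\mathbb E[W(s)^p\mathbf 1\{s\in\mathcal A\}]$.

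The event $\{s\in\mathcal A\}$ depends only on the chain and has probability $O(d/M)$. Three cases cover all paths, and only the first arises when $k=\infty$.

(a) *There are fewer than $k$ jumps in $[s-Kd,s)$.* By (21), these paths contribute $O(d/M)$.

(b) *There are more than $k$ jumps in $[s-2Kd,s+Kd]$.* By (20), these paths contribute $O(d^p(d/M)^{k+1})=o(1)$.

(c) *There are exactly $k$ jumps in $[s-2Kd,s+Kd]$, at times $t_1<\dots<t_k$ in $[s-Kd,s)$.* Let the path lead from $c$ to $c'$, and put

$$r=\lambda(w_c)m_{c'},\qquad u=(t_1+d-t_k)_+,\qquad y=s-t_k.$$

Lindley's recursion gives

$$W(s)\le W(t_k)+\max_{t_k\le s'\le s}\big(\text{excess of }[s',s)\big).$$

Step 2 applies at $t_k$, so $\mathbb EW(t_k)^p\le C$. By (20), all packets submitted in $[t_k,s)$ are served in state $c'$. Replacing their IID transmission times by $m_{c'}$ changes the maximum by $o(d)$ in the $p$-th moment norm $\|\cdot\|_p$, by the Azuma–Hoeffding inequality. Fallback packets add at most $KLd/x+L$.

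If $\operatorname{dist}(c,c')<k$, then (P) and (18) show that every pattern in use has rate below $1/m_{c'}$. Hence $\|W(s)\|_p\le KLd/x+o(d)$.

Otherwise the path is a shortest one, and only $w_c$ can have rate above $1/m_{c'}$. By (P), within $[t_k,s)$ the pattern $w_c$ is not executed after $t_1+d+o(d)$, and no other pattern is executed before $t_1+Ld$. Up to a total error of $o(d)$, the work offered per slot by patterns is therefore at most

- $r$ before $t_1+d$,
- $0$ from $t_1+d$ until $t_1+Ld$,
- $1$ afterwards.

Since $(r-1)u\le(L-1)d$, the middle interval clears the backlog created in the first. It follows that

$$\|W(s)\|_p\le(r\min\{u,y\}-y)_++KLd/x+o(d).$$

Thus $\mathbb EW(s)^p\le f_r(u,y)+C_0d^p/x+o(d^p)$, where the first term appears only for shortest paths and $C_0$ does not depend on $x$.

Case (c) has probability $O((d/M)^k)$, with a constant that is also independent of $x$. Shortest paths from $c$ to $c'$ with specified jump times have total probability at most $\pi_c(Q^k)_{cc'}M^{-k}$. Summing over the jump times by (14), case (c) contributes at most

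$$\sum_c\pi_c\sum_{c':\,\operatorname{dist}(c,c')=k}\omega^*_{cc'}\varphi(\lambda(w_c)m_{c'})+O(\gamma_k/x)+o(1).$$

By Steps 3 and 4 and (19), the upper limit of the policy's cost is at most $(1+\varepsilon)(H^*+\varepsilon)+O(1/x)$. Let $x\to\infty$ and then $\varepsilon\to0$. Together with the converse, this proves Theorem 1. ∎

## Appendix C: Proof of Theorem 2

Every $\nu_c$ has full support. For fixed $n$, row $c$ of $(I+Q/M)^{d-n}$ converges to $\nu_c$.

*Converse.* Fix $\varepsilon>0$, and choose $n$ so that Lemma 3(ii) holds for every $\nu_c$. The word $w$ executed in $[t,t+n)$ is $\mathcal F_{t+n-d}$-measurable. Condition on this history, and let $c=c(t+n-d)$.

The state equals $c'$ throughout the block with probability $(1+o(1))\nu_c(c')$. In that case, the block costs at least $U_{c'}(w)$. Its conditional cost is therefore at least

$$(1-o(1))\sum_{c'}\nu_c(c')U_{c'}(w)\ge(1-o(1))\,n\,[V_{\nu_c}(1)-\varepsilon].$$

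Here we used $V_\nu(\lambda)\ge V_\nu(1)$, which holds because every pattern of finite error has rate below one. Average over $c\sim\pi$ and let $\varepsilon\to0$.

*Achievability.* Choose patterns with a common period $n_0$ such that $\sum_{c'}\nu_c(c')J_{c'}(w_c)\le V_{\nu_c}(1)+\varepsilon$. Full support implies $\lambda(w_c)m_{c'}<1$ for all $c,c'$. Compute $\hat c$ from the last $\lceil\sqrt M\,\rceil$ acknowledged transmission times. At each multiple $t$ of $n_0$, start one period of $w_{\hat c(t)}$.

For some $\eta>0$, the means of the packets submitted in any $j$ consecutive slots sum to at most $(1-2\eta)j+C$, on every chain path. The martingale argument for (21) therefore gives an exponential tail for $\ell(s)$, uniformly in $d$, $M$, and $s$. By (12), $\Delta(s)\le\ell(s)+2n_0+B$, so $\Delta(s)$ has such a tail too.

Fix $n\ge n_0$, and let $\sigma=O(\sqrt M)$ bound the length of an estimation interval. With probability $1-o(1)$, there is no jump in $[s-d-\sigma-2n,s-d]$ or in $[s-n,s]$, and all estimates in $[s-2n,s]$ equal $c(s-d)$. The policy then runs $w_{c(s-d)}$ on link $c(s)$ throughout $[s-n,s]$.

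Apply Lemma 1 when $\Delta(s-n)\le n/C$. By the Cauchy–Schwarz inequality, the remaining events contribute $O(e^{-n/C})+o(1)$. The average cost is thus at most

$$\sum_c\pi_c\sum_{c'}\nu_c(c')J_{c'}(w_c)+O(e^{-n/C})+o(1).$$

Let $M\to\infty$, then $n\to\infty$, and then $\varepsilon\to0$. ∎

*Saturated errors.* Let $\Lambda\ge Ld$. By (1), $h(\min\{\delta,\Lambda\})\le(1+o(1))h(\delta)$ uniformly in $\delta$, so both upper bounds persist. The bound (16) uses only $\min\{\Delta,Ld\}$. A block of fixed length $n$ is unaffected by saturation unless its initial age exceeds $\Lambda-n-B$. In that case, for large $d$, the cost of its first slot alone suffices for the bound in Lemma 3(ii). Both converses therefore persist as well.

## Appendix D: Proof of Proposition 1

Run a pattern $w$ with $\lambda(w)<1/z$ on a link $c$ with $\nu(c)>0$. For a slot $s$, let $i$ be the first packet with $S_i\ge s$. If $S_i-s+T_i>a$, then $\Delta(s+a)>a$. Since $h$ is non-decreasing, $J_c(w)$ is at least the time average of $\mathbb Eh(S_i-s+T_i)$.

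Let $z_1,\dots,z_q$ be the gaps between submissions in one period, with mean $\bar z>z$. The function $F_c$ is convex and $F_c(0)=0$. Hence

$$J_c(w)\ge\frac{\sum_jF_c(z_j)}{\sum_jz_j}\ge\frac{F_c(\bar z)}{\bar z}\ge\frac{F_c(z)}z .$$

Now send fresh packets with gaps in $\{\lfloor z\rfloor,\lfloor z\rfloor+1\}$. No packet waits, so the first inequality is an equality. The second is an equality because $F_c$ is linear between consecutive integers. Letting $\bar z\downarrow z$ attains the bound for all these states simultaneously. ∎
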